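# The Cramér–Rao Bound for Decentralized Subspace and DOA Estimation at a Finite Communication Rate

Claude

*Autonomous unpublished manuscript*

**Abstract:** A network of $K$ nodes observes $L$ Gaussian sources in white Gaussian noise of known variance and exchanges, on average, $R$ bits per node and snapshot. We derive a lower bound on the local minimax mean square error (MSE) for smooth functions of the signal subspace, including directions of arrival (DOAs). It holds on every graph, for every interactive protocol whose schedule does not depend on the measurements. The bound is exact at every $R>0$ as the number of snapshots and then $K$ tend to infinity, provided that the nodes share randomness, the steering matrix is well conditioned with bounded blocks, and the graph has a dominating set of $o(K/\log K)$ nodes. For one source with equal signal-to-noise ratio $\gamma$ at all nodes, we obtain closed forms that are exact in this limit on every connected graph. In particular, for a partly calibrated array of identical uniform linear subarrays, the optimal DOA error is the centralized Cramér–Rao bound times $1+1/((1+\gamma)2^R-1)$. With more sources than sensors per node, we show that a condition on the graph is necessary.

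**Keywords:** decentralized eigendecomposition, DOA estimation, partly calibrated arrays, Cramér–Rao bound, interactive communication.

## 1. Introduction

In a sensor network, each node holds only a few entries of every snapshot, so subspace estimation requires communication. The decentralized power method (d-PM) [2] organizes this communication by averaging consensus (AC). Suleiman, Pesavento and Zoubir [1] showed that, with $P$ AC iterations, the d-PM decomposes an entrywise distorted sample covariance matrix. For fixed $P$, neither the d-PM nor the decentralized ESPRIT algorithm is consistent in general. To keep following the centralized Cramér–Rao bound (CRB) [6], they must spend more communication per snapshot as the number of snapshots $N$ grows.

That analysis concerns one algorithm, and others have since been proposed [3–5]. It leaves open how much accuracy *any* algorithm must give up at a given communication budget.

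Several related results are known.

- For non-coherent processing, where only local covariance matrices are exchanged, the CRB is derived in [7]. Weiss [8, 9] computes CRBs for prescribed compression rules.
- For two terminals, Zhang and Berger [10] and Han and Amari [11] give achievable errors based on test channels.
- Hadar et al. [12] find the sharp minimax constant for one correlation coefficient when two parties have unlimited samples.
- For data split by features, orders of magnitude are known for covariance estimation [13] and sparse regression [14].

To our knowledge, the optimal subspace or DOA error of a network at a finite positive rate has not been determined.

Our main contribution is such a determination for large networks, with Gaussian signals, known noise variance, shared randomness and the local minimax criterion. We define a decentralized CRB (d-CRB) by a finite-dimensional optimization. No protocol with a measurement-independent schedule beats it (Theorem 1). It is attained as $K\to\infty$ for well-conditioned arrays whose graph has a dominating set of $o(K/\log K)$ nodes (Theorem 2).

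The second contribution concerns sparse graphs. For one source received with equal power, we compute the optimal eigenvector and DOA errors, and they are the same on all large connected graphs (Theorem 3). When there are more sources than sensors per node, a ring is strictly worse than a complete graph for subspace estimation at high rates (Theorem 4).

A cut-set argument around each node charges every bit twice, once at each end of its link. Our proof charges it once, and shows that the information losses at different nodes are orthogonal. Several ingredients are borrowed. Conditioning on a hidden source is familiar from multiterminal source coding [15]. Conditioning on the past of one sequence and the future of another is used by Kaspi [16]. Proving Gaussian optimality by rotating independent copies is in the spirit of Geng and Nair [17]. The protocol uses Wyner–Ziv coding [18] in the form given by Li and Anantharam [19].

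Section 2 states the model and Section 3 defines the d-CRB. Section 4 contains the general theorems, which Section 5 applies to eigenvectors and DOAs. Section 6 gives numerical values.

We write $\langle X,Y\rangle=\mathrm{Re}\,\mathrm{Tr}[X^HY]$ and $\|X\|^2=\langle X,X\rangle$. Operators on matrices are real-linear, with identity $\mathrm{Id}$, real trace $\mathrm{tr}$ and semidefinite order $\preceq$. The imaginary unit is $\jmath$, and $\log$ has base 2. A standard complex vector has law $\mathcal{CN}(0,I)$. Bold letters denote records of all snapshots.

## 2. Measurement and Communication Model

The nodes are the vertices of a connected graph. Node $k$ has $m$ sensors and observes

$$z_k(t)=A_k\,s(t)+n_k(t),\qquad t=1,\dots,N, \tag{1}$$

where all $s(t)\in\mathbb C^L$ and $n_k(t)\in\mathbb C^m$ are independent and standard. The source covariance is absorbed in $A=[A_1^T,\dots,A_K^T]^T$. This matrix has rank $L$ and is a $C^2$ function of a real parameter vector $\vartheta$.

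We work near a point $\vartheta_0$, and quantities without an argument are evaluated there. Let $\mathcal T$ be the real space of directional derivatives of $A$ at $\vartheta_0$. The source covariance is unknown, which we express by requiring $AG\in\mathcal T$ for all $G\in\mathbb C^{L\times L}$.

The target $g=(g_1,\dots,g_q)\in\mathbb R^q$ is a $C^2$ function of the column space of $A$. Its derivative in the direction $B$ is $\dot g(B)$, so $\dot g(AG)=0$. Examples are the projector onto the signal subspace and the DOAs.

A *protocol* is a finite sequence of bits, each sent by a node to one neighbor. A bit may be any function of the sender's snapshots, the bits it has received, and randomness shared by all nodes. The schedule of senders and receivers may depend on this randomness, but not on the measurements. The protocol has *rate* $R$ if the expected total number of bits is at most $NKR$. A broadcast counts once per receiver.

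At the end, node 1 outputs $\hat g$. Collecting a distributed output there takes only $O(\log N)$ further bits. The error criterion is

$$\mathcal E_N(R)=\inf_{\text{protocols of rate }R}\ \ \sup_{\|\vartheta-\vartheta_0\|\le N^{-1/3}}N\,\mathbb E_\vartheta\|\hat g-g(\vartheta)\|^2 . \tag{2}$$

As usual for a local criterion, the protocol may depend on $\vartheta_0$. The radius exceeds the error of a preliminary estimate from $N^{3/4}$ pooled snapshots, whose rate is negligible.

## 3. Gaussian Test Channels and the d-CRB

### 3.1. One Node and the Source

Consider one snapshot $z=As+n$ of one node, dropping the index $k$. The score of $(z,s)$ in the direction $B\in\mathbb C^{m\times L}$ is $S(B)=2\,\mathrm{Re}[n^HBs]$, with variance $2\|B\|^2$.

A *test channel* is a pair $\Lambda=(\Lambda_z,\Lambda_s)$ of positive semidefinite matrices. Its outputs are

$$v=\Lambda_z^{1/2}z+w_z,\qquad u=\Lambda_s^{1/2}s+w_s, \tag{3}$$

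with independent standard noises. Put $H_z=I+\Lambda_z$ and $H_s=I+A^HA+\Lambda_s$, and define

$$\rho(\Lambda)=I(z;v|s)+I(s;u|z)=\log\frac{\det H_z\,\det H_s}{\det(I+A^HA)}, \tag{4}$$

$$\mathcal L_\Lambda(X)=H_zXH_s+AX^HA,\qquad \mathcal F_\Lambda=2(\mathrm{Id}-\mathcal L_\Lambda^{-1}). \tag{5}$$

The operator $\mathcal L_\Lambda$ is self-adjoint and increases with $\Lambda$. At $\Lambda=0$ its quadratic form is $\|X\|^2+\frac12\|AX^H+XA^H\|^2$. Hence $0\preceq\mathcal F_\Lambda\preceq2\,\mathrm{Id}$, and

$$\mathcal L_\Lambda\succeq(1+\lambda)\,\mathrm{Id}\quad\text{if }\Lambda_z=\lambda I\text{ or }\Lambda_s=\lambda I. \tag{6}$$

For a given $B$, let $X=\mathcal L_\Lambda^{-1}(B)$ and

$$\begin{aligned}
\xi&=\Lambda_z^{1/2}v-H_zz+As=\Lambda_z^{1/2}w_z-n,\\
\eta&=\Lambda_s^{1/2}u-H_ss+A^Hz=\Lambda_s^{1/2}w_s-s+A^Hn,\\
T&=2\,\mathrm{Re}[\xi^HX\eta]+2\langle X,A\rangle,\qquad \psi=S(B)-T .
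\end{aligned}\tag{7}$$

The statistic $\psi$ is a projected score of the kind used in [11]. It has three properties.

- **P1:** $\psi$ is a polynomial in $(z,u,v)$ plus a polynomial in $(s,u,v)$.
- **P2:** $\psi=\mathrm{Re}[n^H\mathcal F_\Lambda(B)s]+2\,\mathrm{Re}[w_z^H\Lambda_z^{1/2}Xs]+\chi(n,w_z,w_s)$, where $\chi$ is a quadratic form minus its mean.
- **P3:** $\mathbb E T^2=2\langle B,\mathcal L_\Lambda^{-1}B\rangle$ and $\mathbb E\psi^2=\langle B,\mathcal F_\Lambda B\rangle$.

Property P1 holds because the part of $T$ that couples $z$ and $s$ is $2\,\mathrm{Re}[z^H\mathcal L_\Lambda(X)s]$. Expanding (7) gives P2, and P3 follows from (A.1) in Appendix A.

### 3.2. The d-CRB

An *allocation of rate $R$* assigns to each node a random test channel $\Lambda_k$ with finitely many values, such that $\sum_k\mathbb E\rho_k(\Lambda_k)\le KR$. The subscript $k$ indicates that $A_k$ is used in (4) and (5). Put $\bar{\mathcal F}_k=\mathbb E\mathcal F_{k,\Lambda_k}$ and

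$$\beta(\bar{\mathcal F})=\sum_{i=1}^q\ \sup_{B\in\mathcal T}\Big\{2\dot g_i(B)-\sum_{k}\langle B_k,\bar{\mathcal F}_kB_k\rangle\Big\}. \tag{8}$$

This is the trace of the usual CRB for $g$ when the Fisher information for $A$ is block diagonal with blocks $\bar{\mathcal F}_k$. The d-CRB is

$$\mathcal C(R)=\inf\{\beta(\bar{\mathcal F}):\text{allocations of rate }R\}. \tag{9}$$

Let $\mathcal C(\infty)=\beta(2\,\mathrm{Id})$, and let CRB denote the trace of the centralized bound for one snapshot. Write $B=AG+B_\perp$ with $A^HB_\perp=0$. The Fisher form of $\mathcal{CN}(0,AA^H+I)$ is a nonnegative form in $G$ plus $2\,\mathrm{Tr}[B_\perp(I+(A^HA)^{-1})^{-1}B_\perp^H]$. Since $B_\perp\in\mathcal T$ and $\dot g(AG)=0$,

$$\mathcal C(\infty)\le\mathrm{CRB}\le\big(1+\lambda_{\min}^{-1}(A^HA)\big)\,\mathcal C(\infty). \tag{10}$$

We need two further facts for $R>0$. First, replace each $\Lambda_k$, with probability $\tau$, by the channel $(\lambda I,0)$ of rate $R/2$. By (6), the new allocation satisfies

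$$\text{rate}\le(1-\tau/2)R,\qquad \bar{\mathcal F}_k'\succeq(1-\tau)\bar{\mathcal F}_k+2\tau(1-2^{-R/(2m)})\,\mathrm{Id}. \tag{11}$$

This multiplies $\beta$ by at most $1/(1-\tau)$. Second, writing $B_{ik}$ for the $k$th block of $B_i$,

$$\begin{aligned}
\mathcal C(R)&=\sup_{B_1,\dots,B_q\in\mathcal T,\ \mu>0}\Big\{2\sum_i\dot g_i(B_i)-\sigma(B,\mu)\Big\},\\
\sigma(B,\mu)&=\mu KR+\sum_k\max_\Lambda\Big\{\sum_i\langle B_{ik},\mathcal F_{k,\Lambda}B_{ik}\rangle-\mu\rho_k(\Lambda)\Big\}.
\end{aligned}\tag{12}$$

Indeed, the feasible $\bar{\mathcal F}$ form a bounded convex set, and by (11) passing to its closure does not change (9). Sion's minimax theorem then interchanges the infimum and the supremum. Lagrange duality removes the rate constraint, which $\Lambda=0$ satisfies strictly. Since $\rho_k(\Lambda)\to\infty$ as $\|\Lambda\|\to\infty$, the maxima exist and $\sigma$ is continuous in $(A,B)$.

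## 4. Performance Analysis of Arbitrary Protocols

### 4.1. Assumptions

The lower bound needs only the model of Section 2. For attainability, we consider a sequence of networks with $K\to\infty$ and with $m$, $L$ and $R$ fixed.

- **A1:** For a constant $c_0$, we have $\|A_k\|\le c_0$ for all $k$, and $A^HA\succeq(K/c_0)I$.
- **A2:** The graph has a dominating set of $o(K/\log K)$ nodes. That is, every node belongs to this set or has a neighbor in it.

Under A1, (10) gives $\mathrm{CRB}/\mathcal C(\infty)\to1$. Assumption A2 holds, for example, if all degrees are at least $\log^2K$ [21, Theorem 1.2.2].

### 4.2. The Lower Bound

**Theorem 1.** *For every graph, every $K$ and every $R>0$,*
$$\liminf_{N\to\infty}\mathcal E_N(R)\ge\mathcal C(R).$$
*Moreover, for every $N$, a protocol of rate $R$ whose output is bounded and locally unbiased at $\vartheta_0$ satisfies $N\sum_i\mathrm{Var}\,\hat g_i\ge\mathcal C(R)$ at $\vartheta_0$.*

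The proof uses an inequality for a single node. Call a function *regular* if it is smooth, lies between two positive constants and has bounded derivatives. Let $\mathbf S(B)$ be the sum of $S(B)$ over the snapshots. For a random variable $\pi$, define

$$V_\pi(B)=\inf_{\alpha,\alpha'}\mathbb E\big[\mathbf S(B)-\alpha(\mathbf z,\pi)-\alpha'(\mathbf s,\pi)\big]^2,\qquad I_\pi=I(\mathbf z;\pi|\mathbf s)+I(\mathbf s;\pi|\mathbf z).$$

**Lemma 1.** *Let $\pi$ take finitely many values, with $\Pr[\pi|\mathbf z,\mathbf s]=f_\pi(\mathbf z)\tilde f_\pi(\mathbf s)$ for regular functions $f_\pi,\tilde f_\pi$. For all $B_1,\dots,B_q\in\mathbb C^{m\times L}$ and $\mu>0$,*

$$\sum_iV_\pi(B_i)+\mu I_\pi\ \ge\ N\min_\Lambda\Big\{2\sum_i\langle B_i,\mathcal L_\Lambda^{-1}B_i\rangle+\mu\rho(\Lambda)\Big\}. \tag{13}$$

*Proof.* See Appendix A.

*Proof of Theorem 1.* We may take $\hat g$ bounded, by projecting it onto a ball that contains all relevant values of $g$. Fix any $\vartheta$, directions $B_i$ and $\mu>0$, and put $\mathbf S(B_i)=\sum_k\mathbf S_k(B_{ik})$. We first prove

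$$N\sum_i\mathrm{Var}\,\hat g_i\ \ge\ 2\sum_i\mathbb E[\hat g_i\,\mathbf S(B_i)]-\sigma(B,\mu). \tag{14}$$

Condition on the shared randomness, and let $\Pi=(b_1,\dots,b_D)$ be the transmitted bits. It suffices to prove (14) with $D/N$ in place of $KR$, and then to average.

*Regularization.* Replace each bit rule by a randomized rule whose probabilities are regular functions of the sender's snapshots. Approximating the finitely many rules in $L^1$ makes the law of $(\mathbf s,\mathbf z,\Pi)$ converge in total variation, while the law of $(\mathbf s,\mathbf z)$ stays fixed. Both sides of (14) converge, so we may assume that the rules are regular.

Let $\Pi_k$ consist of the bits sent or received by node $k$. The joint law factors as

$$p(\mathbf s)\prod_kp(\mathbf z_k|\mathbf s)\,f_k(\mathbf z_k,\Pi_k).$$

Thus, given $(\mathbf s,\Pi)$, the $\mathbf z_k$ are independent, and the law of $\mathbf z_k$ depends only on $(\mathbf s,\Pi_k)$. The same holds for each initial segment $\Pi^{<j}$. Integrating out the other nodes, with $\mathbf z_l=A_l\mathbf s+\mathbf n_l$, shows that Lemma 1 applies to $(\mathbf z_k,\mathbf s,\Pi_k)$.

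*Each bit is charged once.* A bit sent by node $k$ contributes nothing to the chain rule for $I(\mathbf s;\Pi_k|\mathbf z_k)$. If node $k$ receives $b_j$, then

$$I(\mathbf s;b_j|\mathbf z_k,\Pi_k^{<j})\le1-H(b_j|\mathbf s,\mathbf z_k,\Pi^{<j})=1-H(b_j|\mathbf s,\Pi^{<j}),$$

because the sender's snapshots are independent of $\mathbf z_k$ given $(\mathbf s,\Pi^{<j})$. Every bit has one receiver, so $\sum_kI(\mathbf s;\Pi_k|\mathbf z_k)\le D-H(\Pi|\mathbf s)$. Since the $\mathbf z_k$ are independent given $\mathbf s$, we also have

$$\sum_kI(\mathbf z_k;\Pi_k|\mathbf s)\le I(\mathbf z;\Pi|\mathbf s)\le H(\Pi|\mathbf s).$$

Adding the two bounds gives

$$\sum_kI_{\Pi_k}\le D. \tag{15}$$

*The losses are orthogonal.* Let $T_{ik}$ be the orthogonal projection of $\mathbf S_k(B_{ik})$ onto the functions of $(\mathbf z_k,\mathbf s,\Pi_k)$ that have zero mean both given $(\mathbf z_k,\Pi_k)$ and given $(\mathbf s,\Pi_k)$. Then $\mathbb ET_{ik}^2=V_{\Pi_k}(B_{ik})$. The factorization gives

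$$\mathbb E[T_{ik}\,|\,\mathbf s,\Pi,(\mathbf z_l)_{l\ne k}]=\mathbb E[T_{ik}\,|\,\mathbf s,\Pi_k]=0.$$

Hence $T_{ik}$ is orthogonal to $T_{il}$ and to $\mathbf S_l(B_{il})$ for $l\ne k$. It is also orthogonal to $\hat g$, which is a function of $(\mathbf z_1,\Pi_1)$. For $k\ne1$ this follows from the last display, and for $k=1$ from the definition. The scores of different nodes are orthogonal as well.

The centered variables $Y_i=\mathbf S(B_i)-\sum_kT_{ik}$ therefore satisfy $\mathbb E[\hat g_iY_i]=\mathbb E[\hat g_i\mathbf S(B_i)]$. By (13) and (15),

$$\sum_i\mathbb EY_i^2=\sum_{i,k}\big(2N\|B_{ik}\|^2-V_{\Pi_k}(B_{ik})\big)\le N\sigma(B,\mu).$$

Expanding $\mathrm{Var}(\hat g_i-Y_i/N)\ge0$ proves (14).

*Conclusion.* Let $B_i=\partial_iA(\vartheta)$, where $\partial_i$ is a fixed directional derivative. Then $\mathbb E[\hat g_i\mathbf S(B_i)]=\partial_i\mathbb E_\vartheta\hat g_i$. For locally unbiased outputs, the claim follows from (12) and (14).

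In general, let $\delta(\vartheta)$ be the bias. By (14),

$$N\,\mathbb E_\vartheta\|\hat g-g\|^2\ge2\sum_i\partial_ig_i-\sigma(B,\mu)+\sum_i(N\delta_i^2+2\partial_i\delta_i).$$

As in the van Trees inequality [22], average against a smooth density $\varpi$ supported in the ball of (2), with Fisher information $O(N^{2/3})$. Integration by parts gives

$$\int(N\delta_i^2+2\partial_i\delta_i)\,\varpi\ \ge\ -\frac1N\int\frac{(\partial_i\varpi)^2}{\varpi}=-O(N^{-1/3}).$$

Let $N\to\infty$, use the continuity of $\sigma$, and take the supremum in (12). ∎

### 4.3. Attainability

**Theorem 2.** *Under Assumptions A1 and A2, for every fixed $R>0$,*
$$\mathcal C(R)\le\liminf_{N\to\infty}\mathcal E_N(R)\le\limsup_{N\to\infty}\mathcal E_N(R)\le(1+o(1))\,\mathcal C(R)$$
*as $K\to\infty$. The term $o(1)$ is uniform in the parametrization and the target.*

*Proof.* See Appendix B.

In the protocol, a vanishing fraction of the nodes forms a beamformer estimate of $s(t)$. Every other node exchanges the outputs (3) with a neighbor that holds this estimate. By P1, each of the two can average its own part of $\psi$ over time. Only these averages travel further.

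## 5. Application to Eigenvector and DOA Estimation

### 5.1. One Source on an Arbitrary Graph

Let $L=1$, write $A_k=a_k$, and suppose that $\|a_k\|^2=\gamma>0$ for all $k$ at $\vartheta_0$. We consider two problems.

In the *eigenvector problem*, $a$ is unstructured and $g=aa^H/\|a\|^2$, with the Frobenius norm. In the *DOA problem*, the array is partly calibrated as in [1]:

$$a_k=\sqrt{\gamma/m}\;e^{\jmath\phi_k}\big[1,e^{\jmath\pi d\sin\theta},\dots,e^{\jmath(m-1)\pi d\sin\theta}\big]^T .$$

Here $m\ge2$, $d>0$ and $|\theta|<\pi/2$. The unknowns are $\theta$, $\gamma$ and the phases $\phi_k$, and $g=\theta$.

**Theorem 3.** *Fix $m$, $\gamma$ and $R>0$, and let $\kappa=(1+\gamma)2^R$. Along any sequence of connected graphs with $K\to\infty$, the lower and upper limits in $N$ of $\mathcal E_N(R)/\mathrm{CRB}$ both converge to*

$$1+\frac1{\kappa-1} \tag{16}$$

*in the DOA problem, and to*

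$$1+\frac1{2m}\Big(\frac{2m-2}{\kappa-1}+\frac1{\kappa-1+\gamma}+\frac1{\kappa-1-\gamma}\Big) \tag{17}$$

*in the eigenvector problem.*

*Proof.* We first evaluate the d-CRB. Here $H_s$ is a scalar, and a channel of rate $\rho$ satisfies

$$H_sH_z\preceq H_s\det(H_z)\,I=(1+\gamma)2^\rho I.$$

So $\mathcal F_\Lambda$ is largest when $\Lambda_z=0$. Its eigenvalues are then

$$\varphi_j(\rho)=2-\frac2{(1+\gamma)2^\rho+j\gamma},$$

with $j=1$ on $a_k$, $j=-1$ on $\jmath a_k$, and $j=0$ on the remaining $2m-2$ real dimensions. Each $\varphi_j$ is increasing and concave for $\rho\ge0$, so randomizing the channel does not help. It remains to choose the rates $\rho_k$.

For the DOA, let $p_k$ be the part of $\partial a_k/\partial\theta$ orthogonal to $a_k$. The removed part is a real multiple of $\jmath a_k$. Thus $\mathcal T$ is spanned by $p$, with $\dot g(p)=1$, and by directions with blocks in $\mathbb Ca_k$, on which $\dot g=0$. Therefore

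$$\beta=\Big(\sum_k\varphi_0(\rho_k)\|p_k\|^2\Big)^{-1},$$

where all $\|p_k\|$ are equal. For the eigenvector, $\|\dot g(B)\|^2=2\|B_\perp\|^2/(K\gamma)$, which gives

$$\beta=\frac2{K\gamma}\sum_k\Big[\frac{2m-2}{\varphi_0(\rho_k)}+\Big(1-\frac1K\Big)\Big(\frac1{\varphi_1(\rho_k)}+\frac1{\varphi_{-1}(\rho_k)}\Big)\Big].$$

By Jensen's inequality, $\rho_k=R$ is optimal in both cases. Theorem 1 and (10) now give (16) and (17) as lower bounds.

To attain them, we modify the protocol of Appendix B. Let $\mathcal H$ be any connected set of $\lceil K^{3/4}\rceil$ nodes, and form $\hat s=s+e$ at its root. Take $\Lambda=(0,\lambda)$ of rate $R'\in(0,R)$. The root generates a single output $u=\sqrt\lambda\,\hat s+w_s$, and one common message for $u$ is forwarded along a spanning tree. Since $\mathrm{Var}(\hat s|z_k)\le(1+\gamma)^{-1}+o(1)$ for all $k$, Step 1 of Appendix B does this at rate $R'+o(1)$ per link. The root computes the parts of all $\psi_k$ that involve $\hat s$.

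Only the variance calculation changes, because $w_s$ is now common to all nodes. The ideal statistics remain uncorrelated, since they are independent and centered given $(s,w_s)$. The perturbation term that couples $e$ and $w_s$ is

$$-2\sqrt\lambda\,\mathrm{Re}\Big[e^*w_s\sum_ka_k^HX_k\Big],\qquad X_k=\mathcal L_{k,\Lambda}^{-1}B_k .$$

The operators $\mathcal F_{k,\Lambda}$ and $\mathcal L_{k,\Lambda}^{-1}$ multiply the real and imaginary parts of $a_k^HB_k$ by positive constants that do not depend on $k$. Hence (B.2) makes this sum zero. The other terms are bounded as before. Finally, let $R'\uparrow R$. ∎

### 5.2. Several Sources

**Theorem 4.** *Let $A$ be unstructured, let $g=A(A^HA)^{-1}A^H$, and put $r=\min(m,L)$. Under Assumption A1, there is $c=c(m,L,c_0)>0$ such that, for all large $K$ and all $R>0$,*

$$1+c\,2^{-R/r}\le\frac{\mathcal C(R)}{\mathcal C(\infty)}\le\frac1{1-2^{-R/r}}. \tag{18}$$

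*If the graph is a ring and $L$ divides $K$, then*
$$\liminf_{N\to\infty}\mathcal E_N(R)\ge(1+c\,2^{-R/L})\,\mathcal C(\infty).$$

*Proof.* For the upper bound, use $(\lambda I,0)$ if $r=m$ and $(0,\lambda I)$ otherwise, with $1+\lambda=2^{R/r}$, and apply (6).

For the lower bound, we have $\beta=\sum_k\mathrm{tr}[\mathcal W_k\bar{\mathcal F}_k^{-1}]$, where

$$\mathcal W_k(X)=2\big(I-A_k(A^HA)^{-1}A_k^H\big)X(A^HA)^{-1}.$$

By A1, all eigenvalues of $\mathcal W_k$ are of order $1/K$. Moreover, $\bar{\mathcal F}_k^{-1}\succeq\frac12(\mathrm{Id}+\mathbb E\mathcal L_{k,\Lambda_k}^{-1})$. Since $H_z,H_s\succeq I$,

$$\lambda_{\min}(\mathcal L_\Lambda)\le\lambda_{\min}(H_z)\lambda_{\min}(H_s)+c_0^2\le(\det H_z\det H_s)^{1/r}+c_0^2=O(2^{\rho(\Lambda)/r}).$$

Jensen's inequality gives (18).

On the ring, group the links by their index modulo $L$. One class carries at most $NKR/L$ bits on average. Merge the nodes between consecutive links of this class. The result is a protocol of rate $R$ for $K/L$ nodes with $Lm\ge L$ sensors each. Apply Theorem 1 and (18) to this network, decreasing $c$ if necessary. ∎

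For $m<L$ and large $R$, the ring therefore does not attain the d-CRB. Assumption A2 cannot simply be omitted from Theorem 2.

## 6. Numerical Results

The table evaluates (16) and (17) for the two-sensor subarrays used in [1], so that $\gamma=2\,\mathrm{SNR}$. Each entry is the optimal MSE divided by the centralized CRB, for the DOA and the eigenvector, respectively. These are values of the limiting formulas, not simulations.

| SNR per sensor | $R=0.1$ | $R=1$ | $R=4$ |
|---|---|---|---|
| −10 dB | 4.495 / 6.164 | 1.714 / 1.722 | 1.055 / 1.055 |
| 0 dB | 1.451 / 2.446 | 1.200 / 1.219 | 1.021 / 1.021 |
| 10 dB | 1.046 / 1.195 | 1.024 / 1.028 | 1.003 / 1.003 |

The DOA efficiency is $1-2^{-R}/(1+\gamma)$, so each additional bit halves the lost information. As $R\to0$, (16) tends to $1+1/\gamma$, the value obtained by averaging local estimates. In contrast, (17) diverges, because the phases between the nodes cannot be estimated locally.

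## 7. Conclusions

We determined the local minimax error of subspace-based estimation at every communication rate, for large Gaussian networks satisfying A1 and A2. For the eigenvector and the DOA of one source received with equal power, the answer is explicit and holds on every connected graph. In these settings, a fixed number of bits per node and snapshot removes the error floor found in [1] and leaves a known constant factor.

The protocols use shared randomness, long block codes and a known noise variance. The exact error for several sources on sparse graphs remains open.

## Appendix A. Proof of Lemma 1

We use the real vectors $x=\sqrt2(\mathrm{Re}\,z,\mathrm{Im}\,z)$ and $y=\sqrt2(\mathrm{Re}\,s,\mathrm{Im}\,s)$, on which complex matrices act as real matrices. Then $x-Ay$ and $y$ are independent standard real Gaussian vectors, and $S(B)=(x-Ay)^TBy$. Also, $\mathrm{tr}[X^TY]=2\langle X,Y\rangle$, and real determinants of Hermitian matrices are the squares of the complex ones.

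*Step 1: an identity.* Let $p(x,y)\propto F(x)G(y)e^{x^TAy}$ be a Gaussian density multiplied by a regular function of $x$ and a regular function of $y$. Put $H^x=-\nabla^2\ln F$, $H^y=-\nabla^2\ln G$, and

$$T_X=\frac1p\sum_{a,b}X_{ab}\,\partial_{x_a}\partial_{y_b}p=(\nabla_x\ln p)^TX\,\nabla_y\ln p+\mathrm{tr}[X^TA].$$

Integration by parts gives $\mathbb E[T_X|x]=\mathbb E[T_X|y]=0$ and $\mathbb E[T_X\phi]=\mathbb E\sum X_{ab}\partial_{x_a}\partial_{y_b}\phi$. Take $\phi=S(B)$ and $\phi=T_X$, and use $\partial_{x_a}\partial_{y_b}\ln p=A_{ab}$. This yields

$$\mathbb E[T_XS(B)]=\mathrm{tr}[X^TB],\qquad \mathbb ET_X^2=\mathbb E\,\mathrm{tr}\big[X^T(H^xXH^y+AX^TA)\big]. \tag{A.1}$$

Conditionally on the outputs of a test channel, $H^x=H_z$ and $H^y=H_s$, and $T_X$ is the variable $T$ of (7). This proves P3.

*Step 2: padding.* Draw $\omega$ uniformly from $\{\pm1,\pm\jmath\}$, generate $\pi$ from $(\omega\mathbf z,\omega\mathbf s)$, and include $\omega$ in $\pi$. This changes neither $V_\pi$ nor $I_\pi$.

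Let $\Phi$ be the minimum in (13), attained at $\Lambda$. For a large power of two $J$, append $J-N$ independent snapshots, each passed through the test channel $\Lambda$. Let $U$ consist of $\pi$ and all these outputs. By independence, P1 and P3,

$$\sum_iV_U(B_i)+\mu I_U\le\sum_iV_\pi(B_i)+\mu I_\pi+(J-N)\Phi. \tag{A.2}$$

We will show that the left side is at least $J\Phi-O(1/J)$. All implied constants are independent of $J$ and of the index $t$ below.

*Step 3: rotation.* Mix the $J$ snapshots with a normalized Hadamard matrix, and call the results $(x_t,y_t)$. They are again independent with the original law, and $\mathbf S(B)$ keeps its form. The first $N$ original snapshots are $(\Omega\mathbf x,\Omega\mathbf y)$, where $\Omega$ acts on the time index, has orthonormal rows, and has columns of norm $\sqrt{N/J}$.

Given $U$, the density is proportional to $F(\mathbf x)G(\mathbf y)\exp\sum_tx_t^TAy_t$, where

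$$F(\mathbf x)=f_\pi(\Omega\mathbf x)\exp\big(-\tfrac12\mathbf x^TP\mathbf x+\text{linear terms}\big),\qquad P=I_J\otimes H_z-\Omega^T\Omega\otimes\Lambda_z\succeq I,$$

and $G$ has the analogous form. Put $U_t=(U,x_{<t},y_{>t})$. The integrals over $x_{>t}$ and $y_{<t}$ separate, so the density of $(x_t,y_t)$ given $U_t$ is proportional to $F_t(x_t)G_t(y_t)e^{x_t^TAy_t}$. We claim that its Hessians satisfy, uniformly in all variables,

$$H_t^x=H_z+O(1/J),\qquad H_t^y=H_s+O(1/J). \tag{A.3}$$

To see this, write $P_{>t}$ for the block of $P$ that couples $x_{>t}$ to $x_t$, and $P_{>>}$ for the block of $x_{>t}$. In operator norm, $P_{tt}=H_z+O(1/J)$ and $P_{>t}=O(J^{-1/2})$. Integrating out $x_{>t}$ expresses $F_t$ as a product of two factors.

- The first is Gaussian, with precision $P_{tt}-P_{>t}^TP_{>>}^{-1}P_{>t}=H_z+O(1/J)$.
- The second is $\mathbb Ef_\pi(M_tx_t+\zeta)$. Here $\zeta$ is Gaussian with a law that does not depend on $x_t$, and $M_t=\Omega_t-\Omega_>P_{>>}^{-1}P_{>t}=O(J^{-1/2})$.

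Since $f_\pi$ is regular, the logarithm of the second factor has Hessian $O(1/J)$. The argument for $G_t$ is the same. This proves (A.3) and shows that Step 1 applies given $U_t$.

*Step 4: the averaged Hessians define a test channel.* Let $\bar H_t^x=\mathbb EH_t^x$ and $\bar H_t^y=\mathbb EH_t^y$. Because of $\omega$, the construction is invariant under multiplication of the snapshots by $\jmath$, up to a relabeling of $U$. So these matrices commute with $\jmath$ and represent Hermitian complex matrices.

Let $\xi_t=\nabla_{x_t}\ln p(x_t,y_t|U_t)$ and $\xi_t^0=\nabla_{x_t}\ln p(x_t,y_t)$. Integration by parts gives

$$\mathbb E[\xi_t\xi_t^T]=\bar H_t^x,\qquad \mathbb E[\xi_t\xi_t^{0T}]=\mathbb E[\xi_t^0\xi_t^{0T}]=I.$$

Thus $\bar H_t^x-I=\mathrm{Cov}(\xi_t-\xi_t^0)\succeq0$. In the same way, $\bar H_t^y\succeq I+A^TA$. Hence $\bar H_t^x$ and $\bar H_t^y$ are the matrices $H_z$ and $H_s$ of some test channel $\Lambda_t$.

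*Step 5: the variance.* Fix $B$. Let $T_t$ be the variable of Step 1 for the law given $U_t$, with $X_t=\mathcal L_{\Lambda_t}^{-1}B$, so that $\|X_t\|\le\|B\|$. By (A.3), replacing both Hessians by their means in (A.1) causes an error $O(J^{-2})$. Therefore

$$\mathbb ET_t^2=2\langle B,\mathcal L_{\Lambda_t}^{-1}B\rangle+O(J^{-2}).$$

The law of $x_t$ given $(U,x_{<t},\mathbf y)$ does not depend on $y_{<t}$. So $T_t$ is orthogonal to all functions of $(U,x_{<t},\mathbf y)$. By symmetry, it is orthogonal to all functions of $(U,\mathbf x,y_{>t})$.

These functions include every other $T_{t'}$, the score of every other snapshot, and the functions $\alpha,\alpha'$ in the definition of $V_U$. Testing against $\sum_tT_t$ gives

$$V_U(B)\ge\sum_t\big(2\,\mathbb E[T_t\mathbf S(B)]-\mathbb ET_t^2\big)=2\sum_t\langle B,\mathcal L_{\Lambda_t}^{-1}B\rangle-O(1/J). \tag{A.4}$$

*Step 6: the information.* The Brascamp–Lieb inequality [20] states that a density $e^{-\phi}$ with $\nabla^2\phi\succ0$ has covariance at most $\mathbb E[(\nabla^2\phi)^{-1}]$. For large $J$, it gives

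$$\mathbb E\,\mathrm{Cov}(x_t|y_t,U_t)\preceq\mathbb E[(H_t^x)^{-1}]=(\bar H_t^x)^{-1}+O(J^{-2}).$$

Gaussian laws maximize differential entropy, so

$$h(x_t|y_t,U_t)\le\tfrac12\log\det\big(2\pi e(\bar H_t^x)^{-1}\big)+O(J^{-2}).$$

The chain rule gives $h(\mathbf x|\mathbf y,U)\le\sum_th(x_t|y_t,U_t)$. The same bounds hold for $\mathbf y$, with the time order reversed. By (4),

$$I_U\ge\sum_t\rho(\Lambda_t)-O(1/J). \tag{A.5}$$

Every $\Lambda_t$ is a candidate in the minimum defining $\Phi$. Thus (A.4) and (A.5) bound the left side of (A.2) below by $J\Phi-O(1/J)$. Letting $J\to\infty$ proves (13). ∎

## Appendix B. Proof of Theorem 2

Only the last inequality needs proof.

*Step 1: sending a noisy vector.* Suppose that a node holds $x(t)$ and receiver $j$ holds $r_j(t)$. These vectors are i.i.d. in $t$, and are circular Gaussian given a shared finite-valued variable, with covariance continuous in $\vartheta$. We claim that the sender and all receivers can obtain $x(t)+w(t)$, with fresh standard noise $w(t)$, from one common message of any rate above

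$$\max_j\ \mathbb E\log\det\big(I+\mathrm{Cov}_{\vartheta_0}(x|r_j)\big). \tag{B.1}$$

The failure probability is exponentially small in $N$, uniformly near $\vartheta_0$.

We use the Poisson matching lemma [19, Lemmas 1 and 2]. From a shared Poisson process, it selects a point $U_P\sim P$ for every law $P$ with a density, such that

$$\Pr[U_Q\ne U_P\,|\,U_P]\le\frac{dP}{dQ}(U_P).$$

In its conditional form, $P$ may depend on the sender's data, and $Q$ on the receiver's data and on $U_P$.

Let $P$ be the law of $\mathbf u=\mathbf x+\mathbf w$ given $\mathbf x$, together with a uniform label of $b$ bits. The label is the message. Let $Q$ be the law of $\mathbf u$ given $\mathbf r_j$ at $\vartheta_0$, together with the received label. The failure probability of receiver $j$ is at most

$$\mathbb E\min\Big\{1,\ 2^{-b}\frac{p(\mathbf u|\mathbf x)}{p_{\vartheta_0}(\mathbf u|\mathbf r_j)}\Big\}.$$

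The logarithm of the ratio is a sum of $N$ i.i.d. quadratic polynomials in Gaussian variables. Their mean at $\vartheta_0$ is the $j$th term in (B.1). Chernoff's bound proves the claim. With a fresh process for each transmission, the protocol agrees with the ideal Gaussian model until the first failure.

*Step 2: the reference waveform.* Select each node with probability $K^{-1/4}$. The sum of the selected $A_k^HA_k$ has mean $K^{-1/4}A^HA$ and mean square deviation $O(K^{3/4})$. For large $K$, some set of at most $2K^{3/4}$ nodes therefore has a sum $\succeq K^{3/4}I/(2c_0)$.

In a connected graph, a dominating set can be made connected by at most tripling its size. Do this with the set of A2, and add the nodes just selected. The resulting set $\mathcal H$ of *hubs* is connected and dominating, and $|\mathcal H|=o(K/\log K)$.

Put $W_k=(\sum_{l\in\mathcal H}A_l^HA_l)^{-1}A_k^H$. The hubs accumulate $\sum_{k\in\mathcal H}W_kz_k$ along a spanning tree of $\mathcal H$, and the root returns the result to all hubs. Each transmission uses Step 1, scaled so that the added noise has covariance $K^{-2}I$. This costs $O(|\mathcal H|\log K)=o(K)$ bits per snapshot. All hubs now hold the same vector

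$$\hat s=M(\vartheta)s+e,\qquad M(\vartheta)=\sum_{k\in\mathcal H}W_kA_k(\vartheta),\qquad M(\vartheta_0)=I.$$

The error $e$ is a fixed linear function of the noises. It is independent of $s$, and $\mathrm{Cov}(e)\preceq\epsilon I$ with $\epsilon=O(K^{-3/4})$.

*Step 3: the estimator.* Fix $\tau\in(0,1)$. Take an allocation with $\beta\le(1+\tau)\mathcal C(R)$ and modify it as in (11). Draw the channels $\Lambda_k$ from the shared randomness, independently across nodes and snapshots.

Every node outside $\mathcal H$ exchanges the outputs (3) with a neighboring hub, with $\hat s$ in place of $s$. Hubs generate their own outputs locally. For $k\notin\mathcal H$,

$$\mathrm{Cov}(\hat s|z_k)\preceq(1+O(\epsilon))(I+A_k^HA_k)^{-1},\qquad \mathrm{Cov}(z_k|\hat s)\preceq(1+O(\epsilon))I.$$

By (B.1), node $k$ needs rate $\mathbb E\rho_k(\Lambda_k)+O(\epsilon)$, uniformly in the channels. The overall rate is at most $(1-\tau/2)R+o(1)$, which is below $R$ for large $K$.

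The same outputs serve all coordinates of $g$. Fix a coordinate $g_i$, and let $B\in\mathcal T$ attain its supremum in (8), with value $\beta_i$. Then

$$\sum_k\langle B_k',\bar{\mathcal F}_kB_k\rangle=\dot g_i(B')\quad\text{for all }B'\in\mathcal T,\qquad \beta_i=\sum_k\langle B_k,\bar{\mathcal F}_kB_k\rangle .$$

By (11), $\|B\|^2=O(\beta_i/\tau)$. Taking $B'=AG$ for all $G$ gives

$$\sum_kA_k^H\,\bar{\mathcal F}_k(B_k)=0. \tag{B.2}$$

Let $\psi_k$ be the statistic (7) for $B_k$, evaluated at $(z_k,\hat s,u_k,v_k)$, and let $\Psi=\sum_k\psi_k$. The estimate is

$$\hat g_i=g_i(\vartheta_0)+\frac1N\sum_t\Psi(t)-\mathbb E_{\vartheta_0}\Psi .$$

By P1, this time average is a sum of averages that single nodes can compute. They are clipped to $[-N,N]$, rounded to accuracy $1/N$ and sent to node 1. For fixed $K$, this takes $O(\log N)$ bits. Clipping, rounding and decoding failures change the MSE by $o(1/N)$.

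*Step 4: the bias.* In P2, the arguments $(n,s)$ of $\psi_k$ are replaced by

$$\big(\Delta_ks+n_k-A_ke,\ \ M(\vartheta)s+e\big),\qquad \Delta_k=A_k(\vartheta)-A_kM(\vartheta).$$

The noises are independent of $s$, and their law does not depend on $\vartheta$. Hence

$$\mathbb E_\vartheta\Psi-\mathbb E_{\vartheta_0}\Psi=\sum_k\langle\Delta_k,\bar{\mathcal F}_kB_k\rangle+O(\|\vartheta-\vartheta_0\|^2).$$

By (B.2), $M(\vartheta)$ does not contribute to this sum. By the choice of $B$, the sum equals $g_i(\vartheta)-g_i(\vartheta_0)+O(\|\vartheta-\vartheta_0\|^2)$. On the ball of (2), the squared bias is thus $O(N^{-4/3})$.

*Step 5: the variance.* By continuity, it suffices to work at $\vartheta_0$. If $e$ is set to zero, the $\psi_k$ are independent and centered given $s$. Their sum $\Psi^0$ has variance $\beta_i$, by P3. By P2,

$$\Psi-\Psi^0=-\mathrm{Re}\Big[e^H\Big(\sum_kA_k^H\mathcal F_{k,\Lambda_k}(B_k)\Big)s\Big]+\mathrm{Re}\Big[e^H\sum_k\zeta_k\Big]+\sum_k\chi_k(e).$$

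Here $\zeta_k$ is real-linear in $n_k$ and the test-channel noises of node $k$, and $\chi_k$ is a quadratic form. All coefficients are $O(\|B_k\|)$, uniformly in the channels. This holds because $\|A_k\|\le c_0$, and because $\psi$ is a quadratic polynomial in a fixed number of standard Gaussian variables with $\mathbb E\psi^2\le2\|B_k\|^2$.

We bound the three terms in $L^2$.

- The matrix in the first term is a sum of independent matrices and has mean zero, by (B.2). It is independent of $(e,s)$, so this term is $O(\sqrt\epsilon\,\|B\|)$.
- Given the channels, the $\zeta_k$ are independent centered Gaussian vectors. The Cauchy–Schwarz inequality with fourth moments bounds the second term by $O(\sqrt\epsilon\,\|B\|)$.
- The third term is $O(\epsilon\sum_k\|B_k\|)=O(\epsilon\sqrt K\,\|B\|)$.

Consequently,

$$\mathrm{Var}\,\Psi\le\big(1+O(\tau^{-1/2}K^{-1/4})\big)^2\beta_i .$$

Summing over the coordinates gives

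$$\limsup_{N\to\infty}\mathcal E_N(R)\le\big(1+O(\tau^{-1/2}K^{-1/4})\big)^2\,\frac{1+\tau}{1-\tau}\,\mathcal C(R).$$

Let $K\to\infty$ and then $\tau\to0$. ∎
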